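\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title[Time-dependent patterned Gaussian matrices]{A short proof of process convergence for LES of time-dependent generalized patterned Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kumar, Maurya and Saha proved process convergence for the linear eigenvalue statistics (LES), with monomial test functions, of generalized patterned random matrices with Brownian motion or Ornstein--Uhlenbeck entries. They assume that link values repeat boundedly often in each row, that certain normalized circuit counts converge, and that a limiting moment sequence is M-determinate. We give a short proof from Wick's formula and one elementary counting bound. It also shows that the third assumption follows from the first two, and that the limit is then a Gaussian process, possibly degenerate, for monomials of every degree.
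\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a Toeplitz, Hankel or circulant matrix, a fixed rule decides which entries are equal. Random matrices of this kind have been studied since the review of Bai \cite{Bai}. The following model, from \cite{KMS24}, also covers their band and block versions. Let $N=N(n)$ be a strictly increasing sequence of positive integers and write $[N]=\{1,\ldots,N\}$. Take symmetric \emph{link functions} $L_n:[N]^2\to\Z^d$ and symmetric sets $\Delta_n\subset[N]^2$. Independent processes $\{a_i(t);t\ge0\}$, $i\in\Z^d$, then define the time-dependent \emph{generalized patterned random matrix}
\[
A_n(t)=\big(a_{L_n(i,j)}(t)\one_{\Delta_n}(i,j)\big)_{i,j=1}^N .
\]

\begin{assumption}\label{ass:B}
There is a finite $B\ge1$ such that $\#\{j\in[N]:L_n(i,j)=z\}\le B$ for all $n$, all $i\in[N]$ and all $z\in\Z^d$.
\end{assumption}

A \emph{linear eigenvalue statistic} (LES) is the sum of a test function over the eigenvalues of a matrix. For the test function $x^p$, its centered and scaled version is
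\[
\kappa_p(t)=N^{-\frac{p+1}{2}}\big[\Tr A_n(t)^p-\E\Tr A_n(t)^p\big].
\]
Kumar, Maurya and Saha proved the following theorem. The sets $SP(p,k)$ and the normalized circuit counts $\theta_n(W)$ are defined in Section \ref{sec:words}.

\begin{theorem}[\cite{KMS26}]\label{thm:KMS}
Fix $p\in\N$ and suppose that
\begin{enumerate}
\item[(i)] the $a_i$ are independent copies of a standard Brownian motion or of a centered Ornstein--Uhlenbeck process,
\item[(ii)] Assumption \ref{ass:B} holds,
\item[(iii)] $\theta(W)=\lim_n\theta_n(W)$ exists for all $k$ and all $W\in SP(p,k)$,
\item[(iv)] the limiting moments of $\kappa_p(1)$ are M-determinate, that is, they belong to exactly one probability distribution.
\end{enumerate}
Then $\{\kappa_p(t);t\ge0\}$ converges in distribution to a continuous process. This process is Gaussian if the limit of $\kappa_p(1)$ is Gaussian.
\end{theorem}

The Brownian case is also in the first version of \cite{KMS24}. Particular patterns with Brownian entries were treated earlier in \cite{LS,MS20,BMS,KM}, and Wigner matrices with Gaussian process entries in \cite{DJP}. At a fixed time, Chatterjee \cite{Cha} proved a central limit theorem for Gaussian Toeplitz matrices from a second order Poincar\'e inequality and an operator norm estimate. That method was carried to other patterns in \cite{AS,Raj}.

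The proof in \cite{KMS26} sorts the terms of a moment by their exact pattern of repeated entries. It rests on the main combinatorial result of \cite{KMS24}, which identifies the patterns that can contribute to a moment of any order. It then uses theorems of Haviland and Petersen on the multivariate moment problem, a separate count of quadruples of circuits for tightness, and a further argument for Gaussianity.

The proof given here needs none of these steps. We apply Wick's formula \emph{before} sorting the terms. Only pairings then appear, and their weights factor exactly over connected components. A spanning tree shows that a component joining $k$ traces has weight $O(N^{1-k/2})$. This one estimate gives both asymptotic Gaussianity and tightness, for both kinds of entries. As a result, (i)--(iii) imply (iv) and the Gaussianity of the limit, for odd as well as even $p$. The only outside results used are Wick's formula, the method of moments for a normal limit, and Kolmogorov's criterion for convergence of continuous processes.

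The ingredients have earlier sources. Expansion over connected Wick pairings is standard for the classical Gaussian ensembles; see \cite{MiSp}. Counting circuits vertex by vertex, with a saving at the step that closes a circuit, appears in Bryc, Dembo and Jiang \cite{BDJ} and, for general link functions, in Bose and Sen \cite{BS}. The closest argument we know is that of Schenker and Schulz-Baldes \cite[Sections 3 and 4]{SSB}. They use this saving to bound higher cumulants and to isolate the two kinds of partitions that contribute to the covariance, under a condition on repetitions that excludes Toeplitz matrices. The observation here is that for Gaussian entries the saving can be made along every edge of a spanning tree, and that this suffices under Assumption \ref{ass:B}.

\vskip2pt
\noindent\textbf{Outline of paper:} Section \ref{sec:prelim} fixes notation and states the main result, Theorem \ref{thm:main}, which is proved in Section \ref{sec:proof}. Section \ref{sec:BMOU} checks that it contains Theorem \ref{thm:KMS}.

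\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Random processes}
We write $\stackrel{\mathcal D}{\to}$ for convergence in distribution in $C[0,\infty)$, with the topology of uniform convergence on compact sets, and $\|X\|_k=(\E|X|^k)^{1/k}$. We need only the following properties of the entries.

\begin{assumption}\label{ass:G}
The $a_i$ are independent copies of a continuous centered Gaussian process $a$. There are $\gamma>0$ and finite constants $K_T$ such that
\[
\|a(t)-a(s)\|_2\le K_T|t-s|^\gamma\qquad\text{for all } T>0 \text{ and } s,t\in[0,T].
\]
\end{assumption}

We put $R(s,t)=\E[a(s)a(t)]$. Gaussian distributions may be degenerate throughout.

\subsection{Sentences, clusters and circuits}\label{sec:words}
The terminology is that of \cite{KMS24,KMS26}.

\begin{definition}
A \emph{sentence} with $k$ words is a partition $W$ of the set of positions $[k]\times[p]$. Its $u$-th \emph{word} occupies $\{u\}\times[p]$. The blocks of $W$ are its \emph{letters}, and $|W|$ is their number. We call $W$ a \emph{pairing} if every letter occurs exactly twice, and write $V\succeq W$ if every block of $V$ is a union of blocks of $W$.

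The graph $G_W$ on $[k]$ joins two distinct words when they share a letter. Its connected components are the \emph{clusters} of $W$. The restriction $W_C$ of $W$ to a cluster $C$ is a sentence with $|C|$ words.
\end{definition}

\begin{definition}
Among sentences with two words, $\PP_2(p,p)$ is the set of pairings $W$ for which the number $c(W)$ of letters shared by the two words is positive. The set $\PP_{2,4}(p,p)$ consists of the sentences in which one letter occurs twice in each word, and every other letter occurs twice in one word and not in the other. It is empty for odd $p$. Put
\[
SP(p,2)=\PP_2(p,p)\cup\PP_{2,4}(p,p).
\]
\end{definition}

The sets $SP(p,k)$ for $k\ge3$ serve only for the comparison with Theorem \ref{thm:KMS}. A sentence with at least three words is a \emph{clique sentence} if one letter occurs once in every word, and every other letter occurs twice in one word and nowhere else. A sentence with $k$ words is in $SP(p,k)$ if each $W_C$ is a clique sentence or belongs to $SP(p,2)$.

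\begin{definition}
A \emph{circuit} is a map $\pi:\{0,\ldots,p\}\to[N]$ with $\pi(0)=\pi(p)$ and $(\pi(i-1),\pi(i))\in\Delta_n$ for all $i\in[p]$. A tuple $(\pi_1,\ldots,\pi_k)$ of circuits gives the position $(u,i)$ the \emph{label} $L_n(\pi_u(i-1),\pi_u(i))$. For a sentence $W$ with $k$ words, $\Pi^*(W)$ is the set of tuples whose labels are constant on each letter. Its subset $\Pi(W)$ consists of the tuples for which different letters have different labels. Put
\[
\theta_n(W)=N^{-\frac{k(p+1)}2}\#\Pi(W),\qquad
\theta^*_n(W)=N^{-\frac{k(p+1)}2}\#\Pi^*(W).
\]
\end{definition}

The set $\Pi^*(W)$ is the disjoint union of the sets $\Pi(V)$ with $V\succeq W$, and its definition imposes no condition between different clusters. Hence
\begin{equation}\label{eq:star}
\theta_n^*(W)=\sum_{V\succeq W}\theta_n(V)
\qquad\text{and}\qquad
\theta_n^*(W)=\prod_{\text{clusters }C}\theta_n^*(W_C).
\end{equation}

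\subsection{Main results}
For $1\le c\le p$ with $p-c$ even, and with the convention $0^0=1$, let
\[
R_c(s,t)=R(s,t)^c\,\big(R(s,s)R(t,t)\big)^{\frac{p-c}2}.
\]

\begin{theorem}\label{thm:main}
Fix $p\in\N$. Suppose that Assumptions \ref{ass:B} and \ref{ass:G} hold, and that $\theta(W)=\lim_n\theta_n(W)$ exists for every $W\in SP(p,2)$. Then
\[
\{\kappa_p(t);t\ge0\}\stackrel{\mathcal D}{\to}\{\Gamma_p(t);t\ge0\},
\]
where $\Gamma_p$ is a continuous centered Gaussian process with covariance
\begin{equation}\label{eq:cov}
\Sigma(s,t)=\sum_{W\in\PP_2(p,p)}\theta(W)R_{c(W)}(s,t)
+2\sum_{W\in\PP_{2,4}(p,p)}\theta(W)R_2(s,t).
\end{equation}
All joint moments of the variables $\kappa_p(t)$ converge to those of $\Gamma_p$.
\end{theorem}

\begin{corollary}\label{cor:KMS}
Under conditions {\rm(i)--(iii)} of Theorem \ref{thm:KMS}, condition {\rm(iv)} holds and $\{\kappa_p(t);t\ge0\}$ converges in distribution to a continuous centered Gaussian process. In particular, Theorem \ref{thm:KMS} holds.
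\end{corollary}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Proof idea}
We use three textbook facts.

\begin{enumerate}
\item[(a)] \emph{Wick's formula} \cite[Theorem 1.28]{Jan}. For centered jointly Gaussian $Z_1,\ldots,Z_k$,
\[
\E[Z_1\cdots Z_k]=\sum_{\rho\in\PP_2(k)}\prod_{\{u,v\}\in\rho}\E[Z_uZ_v],
\]
where $\PP_2(k)$ is the set of partitions of $[k]$ into pairs.
\item[(b)] \emph{The method of moments} \cite[Theorems 29.4 and 30.2]{Bil}. Random vectors whose joint moments all converge to those of a Gaussian vector converge to it in distribution.
\item[(c)] \emph{Kolmogorov's criterion} \cite[Theorems I.4.2 and I.4.3]{IW}. Let $X_n$ be continuous processes whose finite dimensional distributions converge. Suppose there are $\alpha,\beta>0$ and finite constants $M_T$ such that $\sup_n\E|X_n(0)|^\alpha<\infty$ and $\E|X_n(t)-X_n(s)|^\alpha\le M_T|t-s|^{1+\beta}$ for all $n$, $T$ and $s,t\in[0,T]$. Then $X_n$ converges in distribution in $C[0,\infty)$.
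\end{enumerate}

By (b) and (c), it suffices to prove the following two propositions under the hypotheses of Theorem \ref{thm:main}.

\begin{proposition}\label{pro:fdd}
For any $t_1,\ldots,t_k\ge0$, not necessarily distinct, $\E\prod_{u=1}^k\kappa_p(t_u)$ converges to $\E\prod_{u=1}^kZ_u$, where $(Z_u)$ is a centered Gaussian vector with covariance matrix $(\Sigma(t_u,t_v))$.
\end{proposition}

\begin{proposition}\label{pro:tight}
The processes $\kappa_p$ satisfy the two moment bounds in {\rm(c)}.
\end{proposition}

Both follow from the counting bound and the exact moment formula of the next subsection.

\subsection{Circuit counts and moments}

\begin{lemma}\label{lem:count}
List the $k$ words of a sentence $W$ in any order. Suppose that $m$ of them each contain a letter that occurs exactly once in that word and in no earlier word. Then
\begin{equation}\label{eq:count}
\#\Pi^*(W)\le B^{pk}N^{k+|W|-m}.
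\end{equation}
In particular, if $W$ is a pairing with $r$ clusters, then
\begin{equation}\label{eq:tree}
\theta_n^*(W)\le B^{pk}N^{r-k/2}.
\end{equation}
\end{lemma}

\begin{proof}
Rotating a word cyclically, together with its circuit, does not change the count. So we may assume that each of the $m$ letters is the last letter of its word.

Choose the circuits in the listed order, and the vertices of each in the order $\pi_u(0),\ldots,\pi_u(p)$. Each of the $k$ initial vertices has at most $N$ values. Let $i\ge1$. If the letter at $(u,i)$ has been met before, its label is known, and Assumption \ref{ass:B} leaves at most $B$ values for $\pi_u(i)$. At each of the other $|W|$ positions there are at most $N$ values. But at least $m$ of those positions end a word, and there $\pi_u(p)=\pi_u(0)$ is forced. This proves \eqref{eq:count}.

If $W$ is a pairing, take a rooted spanning tree of each cluster, and list the words so that each comes before its parent. A word other than a root shares a letter with its parent. That letter occurs once in each of the two words and nowhere else. Thus \eqref{eq:count} applies with $m=k-r$ and $|W|=pk/2$, which gives \eqref{eq:tree}.
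\end{proof}

For a finite linear combination $\xi=\sum_jc_ja(t_j)$, write $A_n[\xi]=\sum_jc_jA_n(t_j)$.

\begin{lemma}\label{lem:wick}
Attach such a combination $\xi_x$ to each position $x\in[k]\times[p]$, and let
$Y_u=N^{-\frac{p+1}2}\Tr\big(A_n[\xi_{u,1}]\cdots A_n[\xi_{u,p}]\big)$. Then
\begin{equation}\label{eq:wick}
\E\prod_{u=1}^k(Y_u-\E Y_u)=\sum_W\omega(W),\qquad
\omega(W):=\theta_n^*(W)\prod_{\{x,y\}\in W}\E[\xi_x\xi_y],
\end{equation}
where $W$ runs over the pairings of $[k]\times[p]$ with no cluster of size one. For every pairing $W$, the weight $\omega(W)$ is the product of the weights $\omega(W_C)$ of its clusters.
\end{lemma}

\begin{proof}
The last assertion follows from \eqref{eq:star}. Expand each trace as a sum over circuits. For a fixed tuple of circuits, the matrix entries at positions $x$ and $y$ have covariance $\E[\xi_x\xi_y]$ if their labels agree, and covariance $0$ otherwise. So in Wick's formula a pairing $W$ contributes $\prod_{\{x,y\}\in W}\E[\xi_x\xi_y]$ for each tuple in $\Pi^*(W)$, and nothing for other tuples. Hence $\E\prod_uY_u$ is the sum of $\omega(W)$ over all pairings, and the same holds for any subfamily of the $Y_u$.

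Since $\omega$ factors over clusters, for each $S\subset[k]$ the quantity
\[
\Big(\prod_{u\in S}\E Y_u\Big)\,\E\prod_{u\notin S}Y_u
\]
is the sum of $\omega(W)$ over the pairings of $[k]\times[p]$ in which every $u\in S$ is a cluster by itself. Multiply by $(-1)^{|S|}$ and sum over $S$. Inclusion--exclusion gives \eqref{eq:wick}.
\end{proof}

\subsection{Finite dimensional convergence}

\begin{proof}[Proof of Proposition \ref{pro:fdd}]
Take $\xi_{u,i}=a(t_u)$ in Lemma \ref{lem:wick}, so that $Y_u-\E Y_u=\kappa_p(t_u)$. A pairing in \eqref{eq:wick} with a cluster of size at least three has at most $(k-1)/2$ clusters. Its weight is therefore $O(N^{-1/2})$, by \eqref{eq:tree}. The clusters of any other pairing in \eqref{eq:wick} form a partition $\rho\in\PP_2(k)$. For fixed $\rho$ the sum of the weights factors over the blocks of $\rho$, and each factor is the case $k=2$ of \eqref{eq:wick}. Thus
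\begin{equation}\label{eq:gauss}
\E\prod_{u=1}^k\kappa_p(t_u)=\sum_{\rho\in\PP_2(k)}\prod_{\{u,v\}\in\rho}\E[\kappa_p(t_u)\kappa_p(t_v)]+O(N^{-1/2}).
\end{equation}
By (a), it remains to show that the covariances converge to $\Sigma$, which is then positive semidefinite. From \eqref{eq:wick} and \eqref{eq:star},
\begin{equation}\label{eq:covn}
\E[\kappa_p(s)\kappa_p(t)]=\sum_{W\in\PP_2(p,p)}R_{c(W)}(s,t)\sum_{V\succeq W}\theta_n(V).
\end{equation}
The terms with $V=W$ converge to the first sum in \eqref{eq:cov}.

Let $V\neq W$, so that $|V|\le p-1$. By \eqref{eq:count}, $\theta_n(V)\le B^{2p}N^{|V|-(p-1)-m}$, where either word may be listed first. Hence $\theta_n(V)\to0$ unless $|V|=p-1$ and neither word contains a letter exactly once. In that case one letter of $V$ occurs four times and the others occur twice. The two words share a letter, and any shared letter occurs at least twice in each word. This forces $V\in\PP_{2,4}(p,p)$.

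Finally, each $V\in\PP_{2,4}(p,p)$ appears in \eqref{eq:covn} for exactly two pairings $W$, since its fourfold letter can be split into two shared letters in two ways. Both have $c(W)=2$. These terms converge to the second sum in \eqref{eq:cov}.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Proposition \ref{pro:tight}]
Fix an even $k$ with $k\gamma>1$. Let $Y=N^{-\frac{p+1}2}\Tr(A_n[\xi_1]\cdots A_n[\xi_p])$, and apply Lemma \ref{lem:wick} with $\xi_{u,i}=\xi_i$. Every pairing in \eqref{eq:wick} has at most $k/2$ clusters, so $\theta_n^*(W)\le B^{pk}$ by \eqref{eq:tree}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Lk}
\|Y-\E Y\|_k\le M\prod_{i=1}^p\|\xi_i\|_2,
\end{equation}
where $M$ depends only on $p$, $k$ and $B$. In particular $\|\kappa_p(0)\|_k\le M\|a(0)\|_2^p$. Now apply \eqref{eq:Lk} to each term of the telescoping sum
\[
A_n(t)^p-A_n(s)^p=\sum_{j=1}^pA_n(t)^{j-1}\,A_n[a(t)-a(s)]\,A_n(s)^{p-j}.
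\]
With $D_T=\sup_{t\le T}\|a(t)\|_2$, which is finite by Assumption \ref{ass:G}, we obtain
\[
\|\kappa_p(t)-\kappa_p(s)\|_k\le pMD_T^{p-1}K_T\,|t-s|^\gamma,\qquad s,t\in[0,T].
\]
So the bounds in (c) hold with $\alpha=k$ and $\beta=k\gamma-1$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}
Toeplitz matrices with $p=1$ show why it helps to use $\Pi^*$ rather than $\Pi$. There $\kappa_1(t)=a_0(t)$. The sentences $(x,x)$, $(x,x,y,y)$ and $(x,x,x,x)$ have $\theta_n$ equal to $1$, $0$ and $1$. So $\theta_n$ need not factor over clusters, even in the limit, and a clique sentence can contribute although the limit is Gaussian. The Gaussianity argument of \cite[Section 3.4]{KMS26} discards such sentences. In \eqref{eq:gauss} their contribution is already part of the products of covariances.
\end{remark}

\section{Proof of Corollary \ref{cor:KMS}: Brownian motion and Ornstein--Uhlenbeck entries}\label{sec:BMOU}

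Standard Brownian motion has $R(s,t)=\min\{s,t\}$, so $\E|a(t)-a(s)|^2=|t-s|$. The centered stationary Ornstein--Uhlenbeck process with parameters $\sigma,\lambda>0$ has $R(s,t)=\frac{\sigma^2}{2\lambda}e^{-\lambda|t-s|}$, so
\[
\E|a(t)-a(s)|^2=\frac{\sigma^2}{\lambda}\big(1-e^{-\lambda|t-s|}\big)\le\sigma^2|t-s|.
\]
Both satisfy Assumption \ref{ass:G} with $\gamma=1/2$. The other hypotheses of Theorem \ref{thm:main} are condition (ii) and the case $k=2$ of condition (iii). Hence $\kappa_p$ converges to a continuous centered Gaussian process. The limiting moments of $\kappa_p(1)$ are those of a normal distribution, and so they are M-determinate. \qed

\begin{remark}
In \cite{KMS26}, condition (iii) is used with $k=2$, although $SP(p,k)$ is formally defined there only for $k\ge3$. The corollary holds on either reading, because the case $k=4$ implies the case $k=2$ under Assumption \ref{ass:B}.

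To see this, fix $W\in SP(p,2)$. Then $\theta_n(W)^2=\sum_V\theta_n(V)$, where $V$ runs over the sentences with four words made from two copies of $W$ by identifying $j\ge0$ letters of the first copy, one to one, with letters of the second. By \eqref{eq:count},
\[
\theta_n(V)=O\big(N^{2(|W|-p)+2-j-m}\big).
\]
If $j=0$, then $V\in SP(p,4)$. If $j\ge1$ and $W\in\PP_{2,4}(p,p)$, the exponent is negative, since $|W|=p-1$.

Now let $W\in\PP_2(p,p)$. The first word contains a letter exactly once, so we may take $m\ge1$, and the exponent is negative for $j\ge2$. Suppose $j=1$. If the two words of one copy share a letter other than the identified one, list that copy last. Then we may take $m=2$, and the exponent is again negative. Otherwise $V$ is a clique sentence and lies in $SP(p,4)$.

So every $\theta_n(V)$ converges. Hence $\theta_n(W)^2$ converges, and so does the nonnegative sequence $\theta_n(W)$.
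\end{remark}

\end{document}
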